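# Metric-weighted integer multiflows without the parity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a metric on the terminals of an undirected network with integer capacities, and let a unit of flow between terminals $s$ and $t$ earn $\mu(st)$. Karzanov and Manoussakis showed that, for the distance function of $K_{2,r}$, integer and fractional multiflows earn the same maximum when the capacities are inner Eulerian. We ask how large the ratio of the two maxima can be when no parity is assumed.

For $K_{2,r}$ with $r\ge2$ the worst ratio is exactly 2. It is bounded by one absolute constant for all minimizable metrics, and also for all planar metrics, the network being arbitrary. The triangle inequalities alone do not bound it, even in Eulerian networks. For $\ell_1$-metrics on at most $k$ terminals and arbitrary integer capacities, the worst ratio has order $\sqrt{\log k}$, up to a factor $\log\log k$. The main tool reduces the rounding problem, with only a constant loss, to separating terminals at a single distance scale.

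*Key words:* metric, multicommodity flow, edge-disjoint paths, 0-extension, integrality gap.

## 1. Introduction

A *network* consists of an undirected graph $G=(V,E)$, a set $T\subseteq V$ of *terminals*, and capacities $c:E\to\mathbb Z_+$. Let $\mu$ be an integer-valued metric on $T$; zero distances are permitted. A *$T$-path* is a path whose ends are distinct terminals. A *multiflow* gives nonnegative weights to $T$-paths so that the paths through each edge $e$ weigh at most $c(e)$ in total. Consider the problem:

(1.1) Find a multiflow of largest *value*, where a path of weight $\lambda$ with ends $s,t$ contributes $\lambda\mu(st)$.

Write $\nu^*$ for this maximum and $\nu$ for the maximum over multiflows with integer weights. The companion partition problem is:

(1.2) Find a map $\gamma:V\to T$ that fixes every terminal and minimizes $\sum_{xy\in E}c(xy)\mu(\gamma(x)\gamma(y))$.

Write $\tau$ for this minimum. Write $\tau^*$ for the minimum of $\sum_e c(e)m(e)$ over all metrics $m$ on $V$ that agree with $\mu$ on $T$. Linear programming duality gives
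$$\nu\le\nu^*=\tau^*\le\tau .$$
The metric $\mu$ is *minimizable* if $\tau^*=\tau$ in every network.

Karzanov and Manoussakis [20] proved that all four numbers coincide when $\mu$ is the distance function $d^{K_{2,r}}$ and $c$ is *inner Eulerian*, that is, the total capacity at each non-terminal node is even. Their parity hypothesis is needed.

**Example.** Let $\{s_1,s_2\}$ and $\{t_1,\dots,t_r\}$ be the parts of $K_{2,r}$, where $r\ge2$. Attach $s_1,t_1,s_2,t_2$ by pendant edges to consecutive nodes of a 4-circuit, leave the other terminals isolated, and put $c\equiv1$. Weight $1/2$ on the two $s_1$–$s_2$ paths and the two $t_1$–$t_2$ paths gives value 4. Every path of the first kind shares an edge with every path of the second, so $\nu=2$.

How much can be lost in this way? Define
$$\operatorname{gap}(\mu)=\sup \nu^*/\nu ,$$
the supremum being over all networks with terminal set $T$ and $\nu>0$.

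The ratio $\tau/\tau^*$ at the other end of the chain has been studied extensively; see, e.g., [7, 22]. We have found no corresponding study of $\operatorname{gap}(\mu)$. The closest results are the following.

- Hirai and Pap [15], extending Mader's theorem [23], gave a formula for $\nu$ when $\mu$ is a tree metric. They also showed that computing $\nu$ is NP-hard unless $\mu$ is a truncated tree metric.
- Hirai [14] showed that (1.1) has optimal solutions with bounded denominators when the tight span of $\mu$ has dimension at most two. This class includes the minimizable metrics. Small denominators do not by themselves control $\nu^*/\nu$: for prescribed pairs of terminals, a half-integer multiflow can exceed every integer one by an arbitrary factor [12].
- For a line metric, (1.1) is a minimum cost flow problem. Bourgain's embedding [4] therefore yields $\operatorname{gap}(\mu)=O(\log|T|)$ for all $\mu$.

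We first show that the example is the worst one for $K_{2,r}$.

**Theorem 1.1.** *If $\mu=d^{K_{2,r}}$, then $\tau\le2\nu$ in every network. Hence $\operatorname{gap}(d^{K_{2,r}})=2$ for all $r\ge2$.*

Such an approximate minimax relation holds uniformly for all minimizable metrics.

**Theorem 1.2.** *There is an absolute constant $C$ such that $\tau\le C\nu$ for every minimizable metric and every network. More generally, $\operatorname{gap}(\mu)\le C$ whenever the tight span of $\mu$ has dimension at most two.*

The difficulty is that paths of many different orders of length may compete for the same edges. Our main theorem removes this difficulty for every metric. Call $\mu$ *$(\alpha,p)$-separable* if for each $\Delta>0$ there is a random set $A\subseteq T$ such that
$$\Pr\big[s\in A\ \text{ and }\ \mu(t,A)\ge\Delta/\alpha\big]\ge p\qquad\text{whenever }\mu(st)\ge\Delta. \tag{1.3}$$
Here $\mu(t,A)$ is the distance from $t$ to $A$. These are the *random zero sets* of Arora, Lee and Naor [2]. No relation is required between the sets for different $\Delta$.

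**Theorem 1.3.** *If $\mu$ is $(\alpha,p)$-separable with $0<p\le1$, then $\operatorname{gap}(\mu)=O(\alpha/p^3)$, with an absolute implied constant.*

Metrics of negative type, which include the $\ell_1$-metrics, are separable with $\alpha=O(\sqrt{\log|T|})$ and an absolute $p$ [2, Theorem 3.1]. A metric with padded decompositions of modulus $\alpha$ is $(\alpha,1/8)$-separable [2, Fact 3.4]. This modulus is bounded when a fixed minor is excluded [21, 25], and is at most linear in the doubling dimension [13]. We obtain the following bounds, none of which restricts $G$.

**Corollary 1.4.**

(i) *For each graph $H$, $\operatorname{gap}(\mu)$ is bounded over all submetrics of weighted graphs without an $H$-minor; in particular, over all planar metrics.*

(ii) *If $\mu$ has doubling dimension $D$, then $\operatorname{gap}(\mu)=O(D+1)$.*

(iii) *If $\mu$ is of negative type, then $\operatorname{gap}(\mu)=O(\sqrt{\log|T|})$.*

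Finally, let $\mu_D$ be the distance function of the Cartesian product of $D$ circuits of length $2D+2$. It is an $\ell_1$-metric on $(2D+2)^D$ points.

**Theorem 1.5.**

(i) $\operatorname{gap}(\mu_D)=\Omega(\sqrt{D/\log D})$.

(ii) *For each fixed integer $h\ge1$, the ratio $\nu^*/\nu$ is unbounded over the metrics $\mu_D$ and the networks with $c\equiv h$. In particular, it is unbounded in Eulerian networks.*

Thus the largest gap of an $\ell_1$-metric on at most $k$ points lies between $\Omega(\sqrt{\log k}/\log\log k)$ and $O(\sqrt{\log k})$. For arbitrary metrics we do not determine its order.

Section 2 treats $K_{2,r}$. Theorem 1.3 is proved in Section 3, and Theorem 1.2 is derived from it in Section 4. Section 5 contains the lower bounds and some questions.

In Sections 2 and 3 we replace each edge $e$ by $c(e)$ parallel edges, so that integer multiflows are families of edge-disjoint paths. The number of edges leaving a node set $X$ is denoted by $d(X)$.

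## 2. Proof of Theorem 1.1

We use Mader's theorem [23]. For a graph with terminal set $Z$, twice the maximum number of edge-disjoint $Z$-paths equals the minimum of
$$\sum_{z\in Z}d(X_z)-\#\Big\{\text{components $Y$ of the graph minus $\textstyle\bigcup_z X_z$ with $d(Y)$ odd}\Big\} \tag{2.1}$$
over disjoint sets $X_z$ with $X_z\cap Z=\{z\}$.

Put $S=\{s_1,s_2\}$. Let $n$ be the largest total number of ends in $T-S$ of a family of edge-disjoint $T$-paths.

**Claim.** *There are disjoint sets $X_1,\dots,X_r$ with $X_i\cap T=\{t_i\}$ such that $n\ge\sigma-\kappa$. Here $\sigma=\sum_i d(X_i)$, and $\kappa$ counts the components $Y$ of $G-\bigcup_i X_i$ that avoid $S$ and have $d(Y)$ odd. Moreover, $d(Y)\ge3$ for each of these components.*

*Proof.* Merge $s_1,s_2$ into a non-terminal node $s$, and attach $M=n+3$ new terminals to $s$ as leaves. A family of edge-disjoint paths between terminals of the new graph has at most $n$ ends in $T-S$, as one sees by cutting the paths at $s$. Since $n+M$ is odd, it has at most $n+M-1$ ends altogether. So some choice of sets makes (2.1) at most $n+M-1$.

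If $s$ belonged to one of these sets, at least $M-1$ leaf edges would be counted twice in the sum. Each odd component accounts for a further edge, so (2.1) would be at least $2M-2>n+M-1$. Hence $s$ lies in none of the sets.

If the set of a leaf contains a further part $X'$, discard $X'$. This lowers the sum by $d(X')$ and destroys at most $d(X')$ odd components. We may thus assume that the sets of the leaves are singletons. Then
$$\sigma+M-(\kappa+1)\le n+M-1,$$
which is the required inequality. A counted component with $d(Y)=1$ can be added to the adjacent set $X_i$ without changing $\sigma-\kappa$. •

Let $K$ be the union of the components of $G-\bigcup_iX_i$ that meet $S$. Let $\lambda$ be the maximum number of edge-disjoint $s_1$–$s_2$ paths inside $K$. Map $X_i$ to $t_i$, divide $K$ between $s_1$ and $s_2$ along a minimum cut, and map all other nodes to $s_1$. This gives $\tau\le\sigma+2\lambda$.

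The value of a path is at least the number of its ends in $T-S$, so $\nu\ge n$. In a family attaining $n$, the paths that meet $K$ have at most $d(K)$ ends in $T-S$. Replacing them by the $\lambda$ paths inside $K$ gives $\nu\ge n-d(K)+2\lambda$. Since $\sigma\ge d(K)+3\kappa$,
$$2\nu\ \ge\ 2\sigma-2\kappa-d(K)+2\lambda\ \ge\ \sigma+2\lambda\ \ge\ \tau .$$
The example in Section 1 shows that the factor 2 is attained. ••

## 3. Proof of Theorem 1.3

We divide the network into layers by nested cuts. Within one layer, the fractional solution can be rearranged so that only boundedly many distance scales matter. The layers are then treated in order, starting from the terminals.

Put $N=\lceil360/p\rceil$ and $b=N^2$. Delete the components of $G$ that contain no terminal. Let $f$ be an optimal multiflow, and let $m$ be a rational metric attaining $\tau^*$. Write $W=\nu^*=\sum_em(e)$, and assume $W>0$. After multiplying $\mu$ by a large integer, we may assume that $m$ is integral and
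$$W\ge b\,2^b\sum_{t\in T}d(\{t\}). \tag{3.1}$$
Subdivide each edge $e$ by $m(e)$ new nodes, called *marked*. This changes neither $\nu$ nor $\nu^*$. Let $w(X)$ be the number of marked nodes in $X$.

**The layers.** We use the standard nested solutions of a parametric cut problem (cf. [11]). For $i\ge0$, let $\Phi_i$ be the maximum of $w(U)-2^id(U)$ over $U\subseteq V-T$. By the submodularity of $d$, there is a unique largest maximizer $U(i)$, and $U(i+1)\subseteq U(i)$. For $2^i>W$ the set $U(i)$ is empty.

Evaluating the $(i-1)$th objective at $U(i)$ gives $\Phi_{i-1}\ge\Phi_i+2^{i-1}d(U(i))$. Therefore
$$\sum_{i\ge1}2^id(U(i))\le2W.$$
Choose $a\in\{1,\dots,b\}$ such that the terms with $i\equiv a\pmod b$ sum to at most $2W/b$. Define
$$\theta_j=2^{a+jb}\quad(j\ge0),\qquad U_0=V-T,\qquad U_j=U(a+jb)\quad(j\ge1).$$

On each edge leaving $U_j$ insert an unmarked node, called a *$j$-port*. If an edge receives several ports, their indices increase towards its end in the smaller set. Let $P_j$ be the set of $j$-ports. By the choice of $a$ and (3.1),
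$$\sigma:=\sum_{j\ge0}\theta_j|P_j|\le 3W/N^2. \tag{3.2}$$

The *layer* $H_j$ is the subgraph induced by $P_j\cup(U_j-U_{j+1})\cup P_{j+1}$. Different layers are edge-disjoint, and all ports of $H_j$ are leaves of $H_j$.

Let the length $\ell(e)$ of an edge be half the number of its marked ends. Then $H_j$ has total length $w_j=w(U_j-U_{j+1})$, and $\sum_jw_j=W$. Let $\operatorname{dist}$ be the distance obtained after also joining each pair $s,t\in T$ by an auxiliary edge of length $\mu(st)$. Since $m$ is a metric extending $\mu$, complementary slackness gives:

(3.3) $\operatorname{dist}$ agrees with $\mu$ on $T$; each path of $f$ is shortest for $\operatorname{dist}$; and the paths of $f$ through a marked node have total weight 1.

In Claims 1–4 we fix $j$ and write $\theta=\theta_{j+1}$. A *linkage* is a family of edge-disjoint trails in $H_j$, one from each node of $P_{j+1}$ to $P_j$.

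**Claim 1.** *There is a flow $g$ in $H_j$, of size at most 1 on each edge, that sends to $P_j$ one unit from each node of $P_{j+1}$ and $1/\theta$ units from each marked node.*

*Proof.* By the max-flow min-cut theorem, we need
$$d_{H_j}(Y)\ge|Y\cap P_{j+1}|+w(Y)/\theta$$
for all node sets $Y$ of $H_j$ that avoid $P_j$. Adding a leaf from $P_{j+1}$ to $Y$ raises the right side by 1 and the left side by at most 1. So we may take $Y=P_{j+1}\cup X$ with $X\subseteq U_j-U_{j+1}$.

In the graph before the ports were inserted, the inequality then reads
$$d(U_{j+1}\cup X)\ge d(U_{j+1})+w(X)/\theta.$$
It holds because $U_{j+1}$ maximizes $w-\theta d$. •

**Claim 2.** *There is a linkage $\mathcal L$ of total length $L_j\le N\theta|P_{j+1}|+2w_j/N$.*

*Proof.* By Claim 1 and flow integrality, some linkage of simple paths exists. Let $y$ be its flow. Select the first $N\theta$ marked nodes on each of its paths, or all of them if there are fewer. Let $y'$ be obtained from $y$ by letting each path deposit $1/(N\theta)$ units at each of its selected nodes. The cost $\sum_e\ell(e)|y'(e)|$ is at most $N\theta|P_{j+1}|$.

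Outside $P_j$, the flow $g-y$ has supply $1/\theta$ at the marked nodes and is conserved elsewhere. Decompose it into paths and circuits that follow its direction. Let $z$ be the sum of the paths that start at selected nodes. These paths end in $P_j$.

The flow $y'+z/N$ sends one unit from each node of $P_{j+1}$ to $P_j$. On an edge used by $y$, and directed as in $y$, we have $0\le y'\le1$ and $-2\le z\le0$. On any other edge, $y'=0$ and $|z|\le1$. So this flow respects the unit capacities, and its cost is at most $N\theta|P_{j+1}|+2w_j/N$. The claim follows from the integrality of minimum cost flows. •

The next claim is a form of Pym's linkage theorem [24], with the known stable matching proof (cf. [9]).

**Claim 3.** *Let $\mathcal Q$ be a family of edge-disjoint paths in $H_j$ with ends in $P_j$, each of length at most $N\theta$. Then some linkage of length at most $L_j+N\theta|P_{j+1}|$ is edge-disjoint from all but at most $|P_{j+1}|$ members of $\mathcal Q$.*

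*Proof.* Direct each $Q\in\mathcal Q$. On each member of $\mathcal L$ place a token at the first edge that it shares with $\mathcal Q$, if there is one. Whenever two tokens stand on the same $Q$, move the one farther from the end of $Q$ to the next shared edge of its own trail. Remove it if no such edge remains.

When the process stops, each $Q$ carries at most one token. Moreover, if a token has left an edge of $Q$, then $Q$ carries a token on a later edge.

Keep the members of $\mathcal L$ that have no token. Follow each other member up to the first end of its token's edge, and continue from there along the corresponding $Q$. By the preceding observation, the resulting trails are edge-disjoint and share no edge with the token-free members of $\mathcal Q$. Each trail has grown by at most $N\theta$. •

**The construction.** Before stage $j$ we have a family $\mathcal F$ of trails between terminals. For each $x\in P_j$ we also have a *tail* $R(x)$, which is a trail from $x$ to a terminal $\pi(x)$. All these trails are edge-disjoint and use no edge of $H_j,H_{j+1},\dots$ Initially $\mathcal F$ is empty, and the tail of a 0-port is its edge to a terminal, of length zero.

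For a walk $Z$ with ends $x,y\in P_j$, write $\mu(Z)=\mu(\pi(x)\pi(y))$. Put
$$M=4\theta,\qquad \varepsilon(x)=\min\{\ell(R(x)),M\},\qquad\varepsilon_j=\sum_{x\in P_j}\varepsilon(x).$$

**Claim 4.** *There are walks $Z$ in $H_j$ with ends in $P_j$, and weights $\lambda_Z\ge0$, that load each edge by at most 3 and satisfy*
$$\sum_Z\lambda_Z\min\{\mu(Z),M\}\ \ge\ w_j/2-L_j-3\varepsilon_j .$$

*Proof.* Consider the maximal subpaths in $H_j$ of the paths of $f$. Their ends are ports. Number the marked nodes along each subpath. For each residue modulo $M$, take a copy of the subpath with $1/M$ of its weight, and cut it at the marked nodes having that residue.

The resulting *fragments* have length at most $M$. By (3.3) their total weighted length is $w_j$, and the fragment ends at any marked node weigh $2/M=1/(2\theta)$. The ends at a node of $P_{j+1}$ weigh at most 1.

Prolong the ends at marked nodes to $P_j$ along the corresponding paths of $g/2$, splitting weights as needed. Prolong the ends in $P_{j+1}$ along $\mathcal L$. The resulting walks load each edge by at most $1+\frac12+1$. The prolongations have total weighted length at most $w_j/2+L_j$.

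Let $Z$ have ends $x,y$, and let it consist of a fragment $F$ and prolongations of total length $l$. Since $F$ is shortest for $\operatorname{dist}$,
$$\mu(Z)\ge\ell(F)-l-\ell(R(x))-\ell(R(y)).$$
As $\ell(F)\le M$, it follows that
$$\min\{\mu(Z),M\}\ge\ell(F)-l-\varepsilon(x)-\varepsilon(y).$$
Indeed, the right side is nonpositive if either tail is longer than $M$. Now sum over $Z$, noting that the walk ends at any port weigh at most 3. •

Let $\Delta$ run through the $b+2$ numbers $\theta_j,2\theta_j,4\theta_j,\dots,M/2$. Their sum is less than $M$, and
$$\min\{u,M\}\le\theta_j+\sum_{\Delta\le u}\Delta\qquad\text{for all }u\ge0.$$
Let $n_\Delta$ be the total weight of the walks in Claim 4 with $\mu(Z)\ge\Delta$. All the walks together weigh at most $\frac32|P_j|$, so
$$\sum_\Delta\Delta\,n_\Delta\ge w_j/2-L_j-3\varepsilon_j-\tfrac32\theta_j|P_j|. \tag{3.4}$$

Fix $\Delta$. By (1.3), there is $A\subseteq T$ such that walks of total weight at least $pn_\Delta$ join the disjoint sets
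$$\{x\in P_j:\pi(x)\in A\}\qquad\text{and}\qquad\{y\in P_j:\mu(\pi(y),A)\ge\Delta/\alpha\}.$$
By Menger's theorem, $H_j$ has at least $pn_\Delta/3$ edge-disjoint paths between these sets. Each such path $Q$ has $\mu(Q)\ge\Delta/\alpha$.

At most $w_j/(N\theta)$ of these paths are longer than $N\theta$. Discard them and apply Claim 3 to the others. We obtain a linkage and, edge-disjoint from it, at least
$$q_\Delta=pn_\Delta/3-w_j/(N\theta)-|P_{j+1}|$$
surviving paths.

Carry this out for the $\Delta$ that maximizes $\Delta q_\Delta$. Prolong the surviving paths by the tails of their ends and add them to $\mathcal F$. Prolong the trails of the linkage in the same way to obtain the tails of the $(j+1)$-ports. Ports are leaves, so no tail is used twice. This completes stage $j$.

Let $v_j$ be the value added to $\mathcal F$. It is at least the average of the numbers $\Delta q_\Delta/\alpha$. So (3.4) gives
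$$\alpha(b+2)v_j\ge\frac p3\Big(\frac{w_j}2-L_j-3\varepsilon_j-\frac32\theta_j|P_j|\Big)-\frac{4w_j}N-4\theta_{j+1}|P_{j+1}|. \tag{3.5}$$

It remains to check that the errors do not accumulate over the layers.

**Claim 5.** $\sum_jL_j\le5W/N$ *and* $\sum_j\varepsilon_j\le\sigma+24W/N$.

*Proof.* The first bound follows from Claim 2 and (3.2). The linkages produced by Claim 3 therefore have total length at most $5W/N+N\sigma\le8W/N$.

The tails form chains under prolongation. Each chain has at most one member for each $j$, and different chains are edge-disjoint. If $l$ denotes the length of the last tail of a chain, the numbers $l$ thus sum to at most $8W/N$.

The chains with $l\le\theta_j$ contribute at most $\theta_j|P_j|$ to $\varepsilon_j$. These terms sum to at most $\sigma$. The remaining contribution of one chain is at most
$$\sum_{j:\,\theta_j<l}\min\{l,4\theta_{j+1}\}.$$
If $J$ is the largest index in this sum, its last two terms are at most $l$ each. Any other terms add up to at most $8\theta_{J-1}\le\theta_J<l$. So the sum is at most $3l$. •

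Each trail in the final family $\mathcal F$ contains a $T$-path with the same ends. Hence $\nu\ge\sum_jv_j$. Summing (3.5), and using Claim 5 and (3.2), we get
$$\alpha(b+2)\nu\ \ge\ \frac{pW}6-\Big(\frac{77}3+4\Big)\frac WN-\frac{11}2\sigma\ \ge\ \frac{pW}6-\frac{30W}N\ \ge\ \frac{pW}{12}.$$
Thus $\nu^*/\nu\le12\alpha(N^2+2)/p=O(\alpha/p^3)$. ••

## 4. Minimizable metrics

Karzanov [18] characterized the connected graphs whose distance functions are minimizable; they are called *frames*. We need three of their properties [3, 18].

(4.1) A frame is bipartite, and each of its 6-circuits has a chord.

(4.2) For any node $o$, if two distinct neighbours of $x$ are closer to $o$ than $x$ is, then they have a common neighbour that is closer still.

(4.3) A frame has no subgraph $K_{3,3}$ minus an edge.

By [19], the following are equivalent for a positive rational metric: it has finitely many positive primitive extensions; its tight span has dimension at most two; it is proportional to a submetric of a frame. A minimizable metric has the first property, since its primitive extensions are its 0-extensions [20, Statement 4.1].

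Separability is preserved by scaling, by passing to submetrics, and by duplicating points. So Theorem 1.2 follows from Theorem 1.3 and the next auxiliary fact.

**Statement 4.1.** *The distance function of every frame is $(10^4,1/8)$-separable.*

The proof attaches slowly varying weight functions to the nodes, in the spirit of the work on Property A in [6, 17]. The first half of Claim 1 is a known type of breadth-first search argument [8, 16].

*Proof.* Order the nodes of the frame by breadth-first search from a node $o$. Let $h(x)$ be the distance from $o$ to $x$. The *parents* of $x$ are its neighbours of height $h(x)-1$, and $a(x)$ denotes the earliest parent. For nodes $x<y$ other than $o$ we have $a(x)\le a(y)$.

**Claim 1.** *If $y\ne a(x)$ is a parent of $x$, then $a(y)$ is adjacent to $a(x)$. Moreover, $a(y)$ is the same for all such $y$.*

*Proof.* Put $u=a(x)$, and use induction on $h(x)$. By (4.2), $u$ and $y$ have a common parent $z$. If $a(y)$ is not adjacent to $u$, then $a(u)<a(y)<z$. By induction, $a(z)$ is adjacent to both $a(u)$ and $a(y)$. Since $a(u)<a(y)$, the node $a(u)$ is not adjacent to $y$. So the circuit $x,u,a(u),a(z),a(y),y$ has no chord, contrary to (4.1).

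Next suppose that $y,y'\ne u$ are parents of $x$ with $a(y)<a(y')$. Then $a(y)$ is not adjacent to $y'$. We find a common parent $z$ of $u,y,y'$. If $a(y')$ is adjacent to $y$, take $z=a(y')$. Otherwise let $z$ be any common parent of $y$ and $y'$; the only possible chord of the circuit $u,a(y),y,z,y',a(y')$ is $uz$. In both cases $z\ne a(y)$, and the sets $\{x,z,a(y)\}$ and $\{u,y,y'\}$ contradict (4.3). •

For a node $x$ with at least two parents, let $q(x)$ be the node $a(y)$ from Claim 1. Call such an $x$ *regular* if $q(x)\ne a(a(x))$. In that case $q(x)$ is a parent of $a(x)$ other than the earliest one, so
$$q(a(x))=a(q(x)). \tag{4.4}$$
For convenience, attach to $o$ a one-way infinite path with heights $-1,-2,\dots$ Now $a$ is defined on all nodes. Write $|xy|$ for the distance in the enlarged graph, and $\|\cdot\|$ for the $\ell_1$-norm.

**Claim 2.** *For every integer $R\ge1$ there are nonnegative integer vectors $\omega^R(x)$, indexed by the nodes, with the following properties: $\|\omega^R(x)\|=R(R+1)/2$; the support of $\omega^R(x)$ lies within distance $R$ of $x$; and $\|\omega^R(x)-\omega^R(y)\|\le4R|xy|$.*

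*Proof.* Fix an integer $n$. For $h(x)>n$ define the *colour* of $x$ recursively. It is the colour of $q(x)$ if $x$ is regular and $h(x)>n+2$, and it is $x$ itself otherwise.

Let $\omega_n(x)$ count, with multiplicity, the colours of those nodes $x,a(x),a(a(x)),\dots$ whose height exceeds $n$. For $h(x)\ge n$, this vector has norm $h(x)-n$ and is supported within that distance of $x$. Clearly $\|\omega_n(x)-\omega_n(a(x))\|\le1$.

We assert that $\|\omega_n(x)-\omega_n(q(x))\|\le2$ whenever $q(x)$ is defined. This is immediate if $h(x)\le n+2$ or $x$ is not regular. Otherwise $x$ and $q(x)$ have the same colour, and (4.4) gives
$$\omega_n(x)-\omega_n(q(x))=\omega_n(a(x))-\omega_n(q(a(x))).$$
The assertion follows by induction on $h(x)$.

Every parent $y\ne a(x)$ of $x$ has $a(y)=q(x)$. Hence $\omega_n$ changes by at most 3 along any edge. Put
$$\omega^R(x)=\sum_{n=h(x)-R}^{h(x)}\omega_n(x).$$
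If $y$ is a parent of $x$, the two sums have $R$ indices in common, each contributing at most 3 to the difference. The two remaining terms have norms $0$ and $R$. •

Now let $\Delta>0$. If $\Delta<513$, a uniformly random set of nodes satisfies (1.3). Otherwise put $R=\lfloor\Delta/513\rfloor$ and $R'=256R$. Only finitely many nodes are involved in what follows.

We apply min-wise sampling [5] to the sets
$$S_x=\{(z,i):1\le i\le\omega^{R'}(x)_z\}.$$
Order all pairs $(z,i)$ uniformly at random, and give them independent fair bits. Let $\beta(x)$ be the bit of the first element of $S_x$. The first elements of $S_x$ and $S_y$ differ with probability $|S_x\triangle S_y|/|S_x\cup S_y|\le8|xy|/R'$. Hence
$$\Pr[\beta(x)\ne\beta(y)]\le4|xy|/R'.$$
If $|xy|>2R'$, the two sets are disjoint, and the bits $\beta(x),\beta(y)$ are independent.

Let $\varphi(x)$ be the average of $\beta$ with weights $\omega^R(x)$. By Claim 2 and the last inequality,
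$$|\varphi(x)-\varphi(y)|\le4|xy|/R,\qquad \mathbb E\,|\varphi(x)-\beta(x)|\le4R/R'=1/64.$$
Let $A$ be the set of nodes of the frame with $\varphi\le1/4$, and suppose $|st|\ge\Delta>2R'$. By Markov's inequality, with probability at least $\frac14-\frac1{16}-\frac1{16}=\frac18$ we have $\varphi(s)\le1/4$ and $\varphi(t)\ge3/4$. Then $s\in A$, and the distance from $t$ to $A$ is at least $R/8\ge\Delta/10^4$. ••

## 5. Lower bounds and open problems

We convert gaps for prescribed pairs of terminals into gaps for a metric. A *switch* of order $D$ with parameters $(h,\eta,\rho)$ is a graph with distinct leaves $a_1,b_1,\dots,a_D,b_D$ and all capacities equal to $h$, such that:

(i) some multiflow sends $\eta>0$ units between $a_i$ and $b_i$ for every $i$;

(ii) no integer multiflow sends more than $\rho$ units in total between these pairs.

**Statement 5.1.** *Given such a switch with $D\ge2$, there is a network with $c\equiv h$ and terminal metric $\mu_D$ in which*
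$$\frac{\nu}{\nu^*}\le\frac{\rho}{\eta D}+O\Big(\frac h\eta\sqrt{\frac{\log D}D}\Big).$$

*Proof.* As in the lower bounds of [1], large girth will control the paths that leave their intended routes. By [10], and passing to a bipartite double cover, there is a $D$-regular bipartite graph $B$ with girth greater than $2D$ and with $D^{O(D)}$ nodes. Let $I$ and $J$ be its parts. We choose vectors $v_i\in\{-1,1\}^D$, $i\in I$, so that
$$\|\pm v_{i_1}\pm\dots\pm v_{i_q}\|\le\zeta:=C_0D\sqrt{D\log D} \tag{5.1}$$
for all signs and all paths $i_1,j_1,i_2,\dots,i_q$ of $B$ with $q\le D$. Here $C_0$ is an absolute constant.

Such vectors can be chosen at random. For a fixed path, fixed signs and a fixed $u\in\{-1,1\}^D$, the inner product of $u$ with the sum in (5.1) is a sum of at most $D^2$ independent signs. It exceeds $\zeta$ with probability at most $\exp(-\zeta^2/2D^2)$. There are $D^{O(D)}$ such choices, so a large $C_0$ suffices.

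Identify $T$ with $\mathbb Z_{2D+2}^D$. For each $(j,y)\in J\times T$ take a copy of the switch, and index its pairs of leaves by the neighbours of $j$ in $B$. List the neighbours of each $i\in I$ as $j_1(i),\dots,j_D(i)$.

For each $(i,x)\in I\times T$ form a *line* of type $i$. It starts at the terminal $x$, visits the switches $(j_q(i),\,x+qv_i)$ for $q=1,\dots,D$, and ends at the terminal $x+(D+1)v_i$. It enters each switch at $a_i$ and leaves it at $b_i$. The $D+1$ connections are new edges of capacity $h$, called *links*. Each leaf of each switch receives exactly one link.

There are $n=|I||T|$ lines and equally many switches. The ends of a line are at distance $D(D+1)$. By (i),
$$\nu^*\ge\eta nD(D+1).$$

Now consider an integer multiflow, viewed as a family of unit paths. By the triangle inequality we may assume that no path has an inner terminal. There are at most $hn$ paths, and together they use at most $hn(D+1)$ links.

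Call a passage through a switch *straight* if it joins the two leaves of one pair. By (ii), there are at most $\rho n$ straight passages. The other passages divide each path into *runs*, each of which follows a single line.

A run with $l$ links on a line of type $i$ has displacement $\pm lv_i$. The value of a path is at most the norm of the sum of these displacements. Replace each $\pm lv_i$ by $\pm v_i$. Since the run has $l-1$ straight passages, this changes the norms by at most $\rho nD$ over all paths.

Consecutive runs have different types, and the two ends of an inner run lie in switches with different indices $j$. So the types of the runs of a path trace a non-backtracking walk in $B$. By the girth condition, (5.1) applies to each block of at most $D$ consecutive runs. All runs can be grouped into at most $hn+hn(D+1)/D\le3hn$ such blocks. Therefore
$$\nu\le\rho nD+3hn\zeta,$$
and the statement follows. •

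*Proof of Theorem 1.5.* (i) We use a form of the example in [12]. Draw $D$ chords $a_ib_i$ of a disc that cross pairwise, with no three concurrent. Expand each crossing into an edge shared by its two chords, keeping the graph plane.

Each edge lies on at most two chords, so weight $1/2$ on every chord is feasible. All degrees are at most three, so edge-disjoint paths between leaves are node-disjoint. By planarity they connect at most one pair. This is a switch with parameters $(1,\frac12,1)$, and Statement 5.1 gives the bound.

(ii) We use the integrality gap for routing with congestion [1]. For every $h$ and $K$ there is a graph with prescribed pairs of nodes having two properties. Under unit capacities, a fractional multiflow sends amounts $x_i\le1$ between the pairs, with total $F>0$. On the other hand, paths that use each edge at most $h$ times can connect at most $F/K$ pairs.

We may take all $x_i$ to be multiples of a rational $\eta>0$. Attach a new pendant edge at each end of the $i$th pair. Attach $x_i/\eta$ leaves to each of the two new nodes, and pair these leaves off. Give every edge capacity $h$.

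The result is a switch of order $D=F/\eta$ with $\rho\le hF/K$, so $\rho/(\eta D)\le h/K$. Taking many disjoint copies keeps $h$, $\eta$ and this bound while $D$ tends to infinity. By Statement 5.1, $\nu/\nu^*$ can therefore be made smaller than $2h/K$. Since $K$ is arbitrary, (ii) follows. ••

We close with three questions.

For arbitrary metrics on at most $k$ terminals, the largest gap lies between $\Omega(\sqrt{\log k}/\log\log k)$ and $O(\log k)$. Is it $O(\sqrt{\log k})$, as it is for $\ell_1$-metrics?

The constant that our proof gives in Theorem 1.2 is very large, while the example in Section 1 shows only that it is at least 2. Does $\tau\le2\nu$ hold for every minimizable metric?

Finally, the proof of Theorem 1.3 subdivides edges according to their lengths and makes no claim about running time. Can an integer multiflow within an absolute constant factor of $\tau$ be found in strongly polynomial time for every minimizable metric?
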